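# Naive Bayesian Learning with Infinitely Many States: A Transience Dichotomy and a Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anunrojwong and Sothanaphan showed that, under boundedness and gap conditions, naive Bayesian agents with countably many states concentrate on the maximizers of a weighted likelihood. We determine how far this can be improved to learning the true state. Signals are conditionally i.i.d. and correctly specified, and they separate the states uniformly in Hellinger distance. Under a geometric or Poisson prior, agents on an infinite vertex-transitive undirected network of finite degree learn from every such signal structure if and only if the network is transient. On the square lattice, for signals with bounded Kullback–Leibler divergences, an average Rényi divergence above $5\log 5/(4\pi)$ guarantees learning, and no smaller constant does. For an explicit signal structure on large finite networks, we bound how long agents can believe the truth. Regular expanders attain the bound: their agents learn the truth and then abandon it at a sharp time. We also give a necessary and sufficient condition for learning that covers every prior of full support and every strongly connected network of bounded in-degree.

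## 1 Introduction

This paper studies when naive Bayesian agents who face infinitely many alternatives identify the correct one. In the model of Anunrojwong and Sothanaphan [2], each agent receives one signal. In every round she then combines her neighbors' beliefs by Bayes' rule, as though they were independent. Those authors extended the analysis of this rule from finite to infinite state spaces. They also observed that agents grow so confident that the prior drops out of the function that determines their long-run beliefs.

With finitely many states, losing the prior does little harm. If no signal has much influence, the law of large numbers selects the true state. With infinitely many states, some false state may fit the signals better than the truth by chance, and the prior is needed to reject it.

Communication therefore has two opposing effects: it brings an agent new signals, and it weakens her prior. We show that the geometry of the network decides which effect prevails, even when all agents are equally central and equally informed.

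### 1.1 Contributions

In round $t$, an agent holds $M_t$ copies of signals, of which $m_t$ are copies of her most repeated signal. We call $n_t=M_t/m_t$ her *effective sample size*.

The intuition for our results is as follows. Log-likelihoods have order $M_t$, which grows exponentially in $t$. A geometric prior is thus overruled on exponentially many states. Each of these may fit the signals well with probability exponentially small in $n_t$. Learning should therefore require $n_t$ to grow faster than $t$. On the lattice $\mathbb Z^d$, the quantity $n_t$ has order $t^{d/2}$, so the critical dimension should be two.

Call a signal structure *separated* if the signal distributions of distinct states are uniformly far apart in Hellinger distance. The following is a special case of Theorem 6.1.

**Theorem 1.1.** *Let the prior be geometric or Poisson. Let the network be infinite, connected, undirected, vertex-transitive and of finite degree.*

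1. *If the network is transient, then under every separated signal structure, each agent's belief in the true state tends to 1 almost surely.*
2. *If the network is recurrent, there is a separated signal structure with uniformly bounded likelihood ratios under which each agent's belief in the true state tends to 0 almost surely, whichever state is true.*

The example in part 2 is simple. There are infinitely many products, exactly one is good, and each agent sees one noisy binary review of each product. On every finite network, this example satisfies the hypotheses of the convergence theorem of [2].

We prove three further results.

- **The critical dimension.** On $\mathbb Z^2$, for signals with bounded Kullback–Leibler divergences, we find the best constant in a Rényi-divergence condition that guarantees learning. For the priors above it is $5\log5/(4\pi)\approx0.640$ (Theorem 6.2).
- **Finite networks.** Take the same priors and binary reviews of Kullback–Leibler divergence $D$. On any large network of $N$ agents, an agent loses the truth once $\log M_t$ exceeds $(1+\varepsilon)DN$ (Theorem 6.3). Regular expanders and tori of dimension at least three attain this bound, and their agents hold the truth until shortly before it (Corollary 6.4).
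- **All priors.** For any prior $f_*$ of full support and any strongly connected network of bounded in-degree, an agent learns from every separated signal structure if and only if $\log\sum_\theta f_*(\theta)^{1/m_t}=o(n_t)$ (Theorem 5.1). Under a prior with log-normal tails, no undirected network of bounded degree meets this condition (Corollary 5.3).

Section 2 describes the model and Section 3 collects preliminaries. Section 4 develops the basic upper and lower bounds. Section 5 proves the general criterion, and Section 6 treats transitive networks, the square lattice and finite networks. Section 7 discusses two ways to prevent mislearning.

### 1.2 Related Literature

The closest work is [2] and that of Rahimian and Jadbabaie [12], who analyzed the same rule with finitely many states. Both describe the limit of beliefs on a fixed finite network. In [12], that limit is supported on the maximum likelihood estimators when the network is regular and balanced. Bahadur [3] showed that maximum likelihood can be inconsistent in a countable model, so it is not surprising that the limit can be wrong. Our question is whether agents are right at any stage, and on which networks.

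For DeGroot averaging, Golub and Jackson [9] showed that vanishing influence yields learning. Amir, Arieli, Ashkenazi-Golan and Peretz [1, Theorem 2.1] proved learning from bounded i.i.d. signals on every infinite connected graph of bounded degree, whether recurrent or transient. Naive agents who act in sequence can mislearn because early movers keep too much influence, as shown by Eyster and Rabin [7] and Dasaratha and He [5]. In Theorem 1.1, by contrast, the influence of every signal vanishes.

Several of our tools are standard. The upper bound uses the fractional-moment inequality familiar from Gallager [8]. Sums of fractional powers of prior masses appear in the statistical work of Barron and Cover [4] and Zhang [14]. The lower bounds use random-coding and change-of-measure arguments, and beliefs in our example resemble Derrida's random energy model [6] with one planted state. The random walk estimates are classical [10, 11, 13]. To our knowledge, the network criterion, the dichotomy, the planar constant and the cutoff are new.

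## 2 Model

### 2.1 Social Network

A *network* is a strongly connected directed graph on a finite or countable set of at least two agents, with a self-loop at each agent. Let $N(i)$ be the set of in-neighbors of $i$, including $i$. We assume that $\Delta=\sup_i|N(i)|$ is finite.

A network is *undirected* if its edge relation is symmetric. An undirected network is *$r$-regular* if $|N(i)|=r$ for all $i$. It is *transitive* if its automorphisms act transitively on the agents.

### 2.2 Beliefs and Signals

The state space is $\Theta=\{1,2,\dots\}$. The common prior $f_*$ is a probability mass function that is positive everywhere. It has *tail exponent* $\beta\in(0,\infty)$ if
$$\log(1/f_*(\theta))=\theta^{\beta+o(1)}\qquad\text{as }\theta\to\infty.$$
Geometric priors and Poisson priors (shifted to start at 1) have $\beta=1$. Discrete Gaussian priors have $\beta=2$. All logarithms are natural.

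A *signal structure* is a family of densities $(p_\theta)_{\theta\in\Theta}$ with respect to a common measure. It is *separated* if there is $h>0$ such that
$$\int\sqrt{p_\theta p_{\theta'}}\le e^{-h}\qquad\text{for all }\theta\ne\theta'.$$
Given the true state $\theta^*$, the agents receive independent signals $X_j$ with density $p_{\theta^*}$. All probabilities below are conditional on $\theta^*$.

### 2.3 Belief Dynamics

Beliefs start at $f_i^{(0)}(\theta)\propto f_*(\theta)p_\theta(X_i)$ and follow the rule of [2]:
$$f_i^{(t+1)}(\theta)\propto f_*(\theta)\prod_{j\in N(i)}\frac{f_j^{(t)}(\theta)}{f_*(\theta)}.$$
Let $P_{ji}^{(t)}$ be the number of paths of length $t$ from $j$ to $i$, where a path may repeat agents and edges. Induction on $t$, as in [2, Section 4.2], gives
$$f_i^{(t)}(\theta)\propto f_*(\theta)\prod_j p_\theta(X_j)^{P_{ji}^{(t)}}.\tag{1}$$
Only finitely many exponents are nonzero, and the right side is almost surely positive at $\theta^*$. The process is *feasible* if the right side has a finite sum over $\theta$ for all $i$ and $t$.

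**Definition 2.1.** Given a prior and a network, agent $i$ *learns universally* if, for every separated signal structure and every $\theta^*$, the process is almost surely feasible and $f_i^{(t)}(\theta^*)\to1$ in probability.

For a given agent $i$ and round $t$, write
$$w_j=P_{ji}^{(t)},\qquad M_t=\sum_jw_j,\qquad m_t=\max_jw_j,\qquad u_j=\frac{w_j}{m_t},\qquad n_t=\frac{M_t}{m_t}=\sum_ju_j.$$
Sums and products over $j$ omit agents with $w_j=0$ unless stated otherwise. We drop the subscript $t$ when the round is clear.

## 3 Mathematical Preliminaries

### 3.1 Counting Paths

Self-loops force signals to be repeated on every network. The following lemma quantifies this.

**Lemma 3.1.** *We have $m_{t+2}\ge2m_t$ and $2M_t\le M_{t+1}\le\Delta M_t$. Let $b_t$ be the number of agents with $w_j>0$. Then there is $c>0$ such that $b_t\le e^{-ct}M_t$ for all large $t$.*

*Proof.* A path that starts at $j$ can be extended backwards by one step in $|N(j)|\in[2,\Delta]$ ways. This gives the bounds on $M_{t+1}$. If $w_j=m_t$ and $j'\in N(j)\setminus\{j\}$, there are at least two paths of length two from $j'$ to $j$. Hence $m_{t+2}\ge2m_t$.

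Let $a_k$ count the paths of length $k$ that end at $i$ and use no self-loop. Then $a_k\le a_{k+1}\le\Delta a_k$, so $b_t\le(t+1)a_t$. Put $l=\lfloor t/(2\Delta)\rfloor$. Counting paths with exactly $l$ self-loop steps gives, for large $t$,
$$M_t\ge\binom tl a_{t-l}\ge(t/l)^l\Delta^{-l}a_t\ge2^la_t.$$
Thus $b_t\le(t+1)2^{-l}M_t$. ∎

We also use Hoeffding's inequality. Since $\sum_jw_j^2\le mM$, independent variables $\xi_j\in[-1,1]$ satisfy
$$\mathbb P\Big(\sum_jw_j(\xi_j-\mathbb E\xi_j)\ge\eta M\Big)\le e^{-\eta^2n/2}\qquad(\eta>0).\tag{2}$$
The same bound holds for the lower tail and for sums over a subset of the agents.

### 3.2 Tails of the Prior

For $0<s\le1$, define
$$Z(s)=\sum_\theta f_*(\theta)^s\in[1,\infty].$$
This function is nonincreasing, and $Z(s)\to\infty$ as $s\to0$.

**Lemma 3.2.** *Suppose that the prior has tail exponent $\beta$, and let $0<\varepsilon<1$.*

1. *There is $C$ such that $\log Z(1/x)\le\frac{1+\varepsilon}{\beta}\log x+C$ for all $x\ge1$.*
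2. *For large $x$, every $\theta\le x^{(1-\varepsilon)/\beta}$ has $f_*(\theta)\ge\exp(-x^{1-\varepsilon/2})$.*

*Proof.* Let $b=\beta/(1+\varepsilon)$. All but finitely many states have $f_*(\theta)\le\exp(-\theta^b)$. Moreover,
$$\sum_\theta e^{-\theta^b/x}\le\int_0^\infty e^{-y^b/x}\,dy=\Gamma(1+1/b)\,x^{1/b}.$$
This proves part 1. For part 2, choose $b'>\beta$ with $b'(1-\varepsilon)/\beta<1-\varepsilon/2$, and use $\log(1/f_*(\theta))=O(\theta^{b'})$. ∎

### 3.3 Random Walks

On an $r$-regular network, $M_t=r^t$ and $w_j/M_t=\kappa_t(i,j)$. Here $\kappa_t$ is the $t$-step kernel of the walk that moves from an agent $k$ to a uniform element of $N(k)$. Thus
$$1/n_t=\max_j\kappa_t(i,j).$$
The kernel is doubly stochastic, so $n_t$ is nondecreasing. On a transitive network, Cauchy–Schwarz gives $\kappa_{2t}(i,j)\le\kappa_{2t}(i,i)$, and therefore
$$1/n_t\le\kappa_{2\lfloor t/2\rfloor}(i,i).\tag{3}$$

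We call the network transient or recurrent according to the behavior of this walk. The next theorem rests on work of Gromov, Trofimov and Varopoulos; see [13, Sections 5 and 14].

**Theorem 3.3.** *Consider an infinite transitive network. If it is transient, then $\kappa_{2t}(i,i)=O(t^{-3/2})$. If it is recurrent, then $\kappa_{2t}(i,i)\asymp t^{-d/2}$ for some $d\in\{1,2\}$.*

On the square lattice we need the whole profile of the weights.

**Lemma 3.4.** *On $\mathbb Z^2$ with self-loops, $n_t\sim4\pi t/5$. Let $U_t=u_j$, where $j$ is drawn from $\kappa_t(i,\cdot)$. Then $U_t$ converges in distribution to the uniform law on $(0,1)$.*

*Proof.* Take $i=0$. The walk is aperiodic, and one step has covariance $\frac25I$. The local central limit theorem [11, Chapter 2] gives, uniformly in $j$,
$$\kappa_t(0,j)=\frac5{4\pi t}\Big(e^{-5|j|^2/(4t)}+o(1)\Big).$$
Hence $n_t\sim4\pi t/5$ and $u_j=e^{-5|j|^2/(4t)}+o(1)$ uniformly. By the central limit theorem, $U_t$ converges in distribution to $e^{-|\xi|^2/2}$, where $\xi$ is a standard Gaussian vector in the plane. Since $|\xi|^2/2$ is exponential with mean one, the limit is uniform. ∎

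## 4 Understanding Overfitting

### 4.1 An Upper Bound on the Error

Let $R_\theta=p_\theta/p_{\theta^*}$. For $0<u\le1$, define
$$\psi_\theta(u)=-\log\mathbb E\,R_\theta(X_i)^u.$$
This is nonnegative, by Jensen's inequality and $\mathbb ER_\theta(X_i)\le1$.

**Proposition 4.1.** *Suppose that $Z(s)<\infty$ for all $s>0$. Then the process is almost surely feasible, and for $0<a\le1$,*
$$\mathbb E\big[1-f_i^{(t)}(\theta^*)\big]\le\frac{Z(a/m)}{f_*(\theta^*)}\exp\Big(-\inf_{\theta\ne\theta^*}\sum_j\psi_\theta(au_j)\Big).\tag{4}$$
*If the signal structure is separated with constant $h$, then*
$$\mathbb E\big[1-f_i^{(t)}(\theta^*)\big]\le\frac{Z(1/(2m))}{f_*(\theta^*)}\,e^{-hn}.\tag{5}$$

*Proof.* By (1), the odds against the true state are
$$S=\sum_{\theta\ne\theta^*}\frac{f_*(\theta)}{f_*(\theta^*)}\prod_jR_\theta(X_j)^{w_j}.$$
Let $s=a/m\le1$. Subadditivity of $x\mapsto x^s$ and independence of the signals give
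$$\mathbb ES^s\le\sum_{\theta\ne\theta^*}\Big(\frac{f_*(\theta)}{f_*(\theta^*)}\Big)^s\exp\Big(-\sum_j\psi_\theta(au_j)\Big).$$
This is finite for every agent and round, which proves feasibility. Since $S/(1+S)\le S^s$, it also proves (4).

For (5), take $a=1/2$. Jensen's inequality gives $\mathbb ER_\theta^{u/2}\le(\mathbb ER_\theta^{1/2})^u\le e^{-hu}$ for $0<u\le1$. Hence $\sum_j\psi_\theta(u_j/2)\ge hn$. ∎

The same proof works for a finite state space, where $Z\le|\Theta|$. In that case $n_t\to\infty$ suffices for learning, and this holds on every infinite transitive network. Our dichotomy thus requires infinitely many states.

### 4.2 Reviews and Impostors

Let $Q_0\ne Q_1$ be mutually absolutely continuous distributions, and let $\ell=dQ_1/dQ_0$. In the associated *review structure*, a signal is a sequence $X_j=(X_j(\theta))_{\theta\in\Theta}$ of independent reviews. The review of the true state has law $Q_1$, and all others have law $Q_0$.

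With respect to $Q_0^{\otimes\Theta}$, the densities are $p_\theta(x)=\ell(x(\theta))$. The structure is separated, because for $\theta\ne\theta'$,
$$\int\sqrt{p_\theta p_{\theta'}}=\Big(\int\sqrt\ell\,dQ_0\Big)^2<1.$$

Define the *score* of a state by
$$Y_\theta=\sum_jw_j\log p_\theta(X_j).$$
The scores of different states are independent, and $f_i^{(t)}(\theta)\propto f_*(\theta)e^{Y_\theta}$. In particular, for every $\theta$,
$$f_i^{(t)}(\theta^*)\le\frac{e^{Y_{\theta^*}-Y_\theta}}{f_*(\theta)}.\tag{6}$$
Each of our lower bounds finds an *impostor*: a false state whose score is high enough to make the right side small.

*Binary reviews of accuracy* $q\in(1/2,1)$ take values $\pm1$, with $Q_1(+1)=Q_0(-1)=q$. For these we write
$$\lambda=\log\frac q{1-q},\qquad\mu=2q-1,\qquad D=\lambda\mu.$$
Then $\log\ell(x)=\lambda x$, and $D$ is the Kullback–Leibler divergence between $Q_1$ and $Q_0$. All densities lie in $[e^{-\lambda},e^\lambda]$, so the process is feasible under every prior.

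**Example 4.2.** Consider binary reviews on a network of $N$ agents with eigenvector centralities $v_j$. The weighted likelihood of [2] is
$$L(\theta)\propto\exp\Big(\lambda\sum_{j=1}^Nv_jX_j(\theta)\Big).$$
The theorem in [2, Section 6.3] says that beliefs concentrate on the maximizers of $L$ under two conditions. The ratios $f_j^{(0)}/f_*$ must be bounded, and a positive gap must separate the maximum of $L$ from its other values. Both hold here, the second because $L$ takes finitely many values. Almost surely, the maximizers are the states with $N$ positive reviews. The true state is among them with probability only $q^N$.

The next lemma shows that an impostor needs positive reviews only from a small set of agents with enough total weight.

**Lemma 4.3.** *Let the prior have tail exponent $\beta$, and take binary reviews of accuracy $q$. Fix $\alpha\le1$ with $\alpha>(2q-1)/q$. There are $\eta>0$ and $n_0$, depending only on the prior, $q$ and $\alpha$, with the following property. Suppose that $n\ge n_0$ and that a set $J$ of agents satisfies*
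$$\sum_{j\in J}w_j\ge\alpha M,\qquad|J|\log\frac1{1-q}\le\frac{\log M}{4\beta}.$$
*Then $f_i^{(t)}(\theta^*)\le e^{-\lambda\eta M/2}$ with probability at least $1-e^{-\eta^2n/2}-\exp(-M^{1/(4\beta)}/4)$.*

*Proof.* Define $\eta$ by $3\eta=\alpha(1+\mu)-2\mu$. It is positive by the choice of $\alpha$. Note that $M\ge n$, so $M$ is large when $n_0$ is.

Call $\theta\ne\theta^*$ an impostor if $X_j(\theta)=1$ for all $j\in J$ and
$$\sum_{j\notin J}w_jX_j(\theta)\ge-\mu(1-\alpha)M-\eta M.$$
The sum on the left has mean at least $-\mu(1-\alpha)M$. By (2), each false state is an impostor with probability at least
$$\tfrac12(1-q)^{|J|}\ge\tfrac12M^{-1/(4\beta)}.$$
These events are independent. Hence there is an impostor $\theta\le M^{1/(2\beta)}$, except with probability at most $\exp(-M^{1/(4\beta)}/4)$.

An impostor has score
$$Y_\theta\ge\lambda\big(\alpha-\mu(1-\alpha)-\eta\big)M=\lambda(\mu+2\eta)M.$$
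By (2), $Y_{\theta^*}\le\lambda(\mu+\eta)M$ except with probability at most $e^{-\eta^2n/2}$. Lemma 3.2 gives $f_*(\theta)\ge\exp(-M^{3/4})$. Now (6) bounds the belief in the truth by $\exp(M^{3/4}-\lambda\eta M)$, which proves the claim. ∎

## 5 A Criterion for Learning

We now show that (5) identifies the exact condition for universal learning. No regularity of the prior is needed.

### 5.1 The Criterion

**Theorem 5.1.** *For every prior and every network as in Section 2, agent $i$ learns universally if and only if*
$$\log Z(1/m_t)=o(n_t)\qquad\text{as }t\to\infty.\tag{7}$$
*If (7) fails, there is an almost surely feasible review structure under which, for every $\theta^*$, the belief $f_i^{(t)}(\theta^*)$ does not tend to 1 in probability.*

The proof of necessity has two cases. If the prior has a very heavy tail, an impostor can have positive reviews from every agent that $i$ has heard from. Otherwise we use reviews with unbounded likelihood ratios, and an impostor needs just one exceptional review from the most repeated source.

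*Proof.* Suppose that (7) holds. Since $m_t\to\infty$, we have $Z(s)<\infty$ for all $s>0$. Since $Z(1/m_t)\to\infty$, we also have $n_t\to\infty$. Lemma 3.1 gives $n_{t+2}\le\Delta^2n_t$ and
$$\log Z(1/(2m_t))\le\log Z(1/m_{t+2})=o(n_{t+2})=o(n_t).$$
Universal learning follows from (5).

Now suppose that (7) fails. Relabel the states so that $f_*$ is nonincreasing.

*Case 1: $Z(s)=\infty$ for some $s>0$.* Then $f_*(K)\ge K^{-2/s}$ for infinitely many $K$. Take binary reviews of any accuracy $q$, and put
$$B=\frac{1+2/s}{\lambda(1-q)}.$$
For each such large $K$, consider the first round $t$ with $M_t\ge B\log K$. These rounds tend to infinity with $K$. Lemma 3.1 gives $M_t\le\Delta B\log K$ and $b_t=o(\log K)$.

A false state has positive reviews from all $b_t$ agents with $w_j>0$ with probability $(1-q)^{b_t}=K^{-o(1)}$. So with probability $1-o(1)$, some false state $\theta\le K$ has $Y_\theta=\lambda M_t$.

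Let $V=M_t^{-1}\sum_jw_j\mathbf 1\{X_j(\theta^*)=-1\}$. Then $0\le V\le1$ and $\mathbb EV=1-q$, so $V\ge(1-q)/2$ with probability at least $(1-q)/2$. When both events occur,
$$Y_\theta-Y_{\theta^*}=2\lambda M_tV\ge(1+2/s)\log K.$$
By (6), $f_i^{(t)}(\theta^*)\le1/K$ with probability at least $(1-q)/2-o(1)$.

*Case 2: $Z(s)<\infty$ for all $s>0$.* Every signal structure is then almost surely feasible by Proposition 4.1. There are $c>0$ and infinitely many rounds $t$ with $\log Z(1/m_t)\ge cn_t$. Take such a round, and write $m=m_t$ and $Z=Z(1/m)$.

Since $\sum_K K^{-2}<2$, some $K$ satisfies $f_*(K)^{1/m}\ge Z/(2K^2)$. In particular $K^2\ge Z/2$, so $K\to\infty$ along these rounds. Once $Z\ge4$, we obtain
$$f_*(K)\ge K^{-2m},\qquad 4\log K\ge\log Z\ge cn_t.$$
We examine round $t+6$. With $B=4\Delta^6/c$, Lemma 3.1 gives
$$m_{t+6}\ge8m,\qquad M_{t+6}\le Bm\log K.$$

Let $Q_0$ be uniform on $(0,1)$, and let $Q_1$ have density
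$$\ell(x)=1-\varepsilon+\frac{\varepsilon}{2\sqrt x}.$$
By dominated convergence, we can fix $\varepsilon>0$ so that both $-\log(1-\varepsilon)$ and $\int\log^+\ell\,dQ_1$ are at most $1/(6B)$. This choice does not depend on $t$ or $\theta^*$.

Let $j_0$ have the largest weight in round $t+6$. A false state satisfies $\ell(X_{j_0}(\theta))\ge K^{3/8}$ with probability at least $\varepsilon^2K^{-3/4}/4$. So with probability $1-o(1)$, some false state $\theta\le K$ does. Because $\ell\ge1-\varepsilon$, its score in round $t+6$ satisfies
$$Y_\theta\ge3m\log K+M_{t+6}\log(1-\varepsilon)\ge\big(3-\tfrac16\big)m\log K.$$
The positive part of $Y_{\theta^*}$ has mean at most $\frac16m\log K$. Hence $Y_{\theta^*}\le\frac13m\log K$ with probability at least $1/2$. By (6), $f_i^{(t+6)}(\theta^*)\le K^{-m/2}$ with probability at least $1/2-o(1)$. ∎

### 5.2 Light and Heavy Tails

For light tails, the criterion confirms the intuition given in the introduction.

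**Corollary 5.2.** *If the prior has a tail exponent, then agent $i$ learns universally if and only if $n_t/t\to\infty$.*

*Proof.* The two parts of Lemma 3.2 give $\log Z(1/x)\asymp\log x$ as $x\to\infty$. Lemma 3.1 gives $\log m_t\asymp t$. Apply Theorem 5.1. ∎

Heavier tails demand more of the network. Log-normal tails, which correspond to $\gamma=2$ below, mark the point at which no undirected network is adequate.

**Corollary 5.3.** *Suppose that $\log(1/f_*(\theta))\asymp(\log\theta)^\gamma$ as $\theta\to\infty$, where $\gamma>1$. There is an undirected network of bounded degree with an agent who learns universally if and only if $\gamma>2$.*

*Proof.* We first show that $\log Z(1/x)\asymp x^{1/(\gamma-1)}$. For a large constant $C$, the terms of $Z(1/x)$ with $\log\theta\ge Cx^{1/(\gamma-1)}$ are at most $\theta^{-2}$. This gives the upper bound. For a small constant $c>0$ and $K=\lfloor\exp(cx^{1/(\gamma-1)})\rfloor$, each of the first $K$ terms is at least $K^{-1/2}$ when $x$ is large. This gives the lower bound. Therefore (7) is equivalent to
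$$m_t^{\gamma/(\gamma-1)}=o(M_t).\tag{8}$$

Let $\gamma>2$. On the infinite $r$-regular tree, counting self-loops, the adjacency operator has norm $1+2\sqrt{r-2}$ [10]. So $m_t\le(1+2\sqrt{r-2})^t$, while $M_t=r^t$. The exponent in (8) is less than two, so (8) holds for large $r$.

Let $\gamma\le2$, and suppose that (8) holds on an undirected network. Then $m_t^2\le M_t$ for all large $t$. By symmetry, Cauchy–Schwarz and Lemma 3.1, there is $c>0$ such that for large $t$,
$$m_{2t}\ge P_{ii}^{(2t)}=\sum_j\big(P_{ji}^{(t)}\big)^2\ge\frac{M_t^2}{b_t}\ge e^{ct}M_t.$$
Hence $M_{2t}\ge e^{2ct}M_t^2$. Each doubling of $t$ thus increases $t^{-1}\log M_t$ by at least $c$. This contradicts $t^{-1}\log M_t\le\log\Delta$. ∎

## 6 Thresholds for Learning

Throughout this section, the prior has tail exponent $\beta$. The counterexamples here are stronger than those of Theorem 5.1: their likelihood ratios are uniformly bounded, and the belief in the truth tends to zero.

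### 6.1 Transitive Case

**Theorem 6.1.** *Let the prior have tail exponent $\beta$, and let the network be infinite and transitive.*

1. *If the network is transient, then for every separated signal structure, every $\theta^*$ and every $i$, we have $f_i^{(t)}(\theta^*)\to1$ almost surely.*
2. *If the network is recurrent, there is $q_0>1/2$ such that under binary reviews of any accuracy $q\in(1/2,q_0)$, for every $\theta^*$ and every $i$, we have $f_i^{(t)}(\theta^*)\to0$ almost surely.*

*Proof.* Let the network be $r$-regular. Suppose first that it is transient. Theorem 3.3 and (3) give $n_t\ge ct^{3/2}$ for some $c>0$. Lemma 3.2 gives $\log Z(1/(2m_t))=O(t)$. The right side of (5) is therefore summable in $t$, which proves part 1.

Suppose now that the network is recurrent. We must find $O(t)$ agents who carry a fixed share of the weight. By Theorem 3.3 and (3), there are $d\in\{1,2\}$ and $c,C>0$ such that for large $t$,
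$$\max_j\kappa_t(i,j)\le Ct^{-d/2},\qquad\sum_j\kappa_t(i,j)^2=\kappa_{2t}(i,i)\ge2ct^{-d/2}.$$
Let $H=\{j:\kappa_t(i,j)\ge ct^{-d/2}\}$. Agents outside $H$ contribute at most $ct^{-d/2}$ to the sum of squares. It follows that
$$\sum_{j\in H}\kappa_t(i,j)\ge c/C.$$

Put $\sigma=\log r/(4\beta\log4)$. Let $J=H$ if $|H|\le\sigma t$. Otherwise let $J$ consist of any $\lfloor\sigma t\rfloor$ agents of $H$. Since $d\le2$, in both cases we have, for large $t$,
$$\sum_{j\in J}\kappa_t(i,j)\ge\alpha:=\min\{c/C,\ c\sigma/2\}.$$

Choose $q_0\in(1/2,3/4]$ with $(2q_0-1)/q_0\le\alpha$. For $1/2<q<q_0$ we have $(2q-1)/q<\alpha$ and
$$|J|\log\frac1{1-q}\le\sigma t\log4=\frac{\log M_t}{4\beta}.$$
Thus Lemma 4.3 applies in all large rounds. Its failure probabilities are summable, because $n_t\ge\sqrt t/C$ and $M_t=r^t$. The Borel–Cantelli lemma proves part 2. ∎

### 6.2 Square Lattice Case

On $\mathbb Z^2$, both $n_t$ and $\log M_t$ are linear in $t$, so the quality of the signals matters. For $0<u<1$, the quantity $\psi_\theta(u)/u$ is the Rényi divergence of order $1-u$ of $p_{\theta^*}$ from $p_\theta$. We average over the orders and take the closest false state:
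$$\overline D=\inf_{\theta\ne\theta^*}\int_0^1\frac{\psi_\theta(u)}u\,du.$$
The orders receive equal weight because the limit in Lemma 3.4 is uniform.

**Theorem 6.2.** *Let the prior have tail exponent $\beta$, let the network be $\mathbb Z^2$ with self-loops, and fix $\theta^*$. Put*
$$D_{\mathrm{crit}}=\frac{5\log5}{4\pi\beta}.$$

1. *If $\sup_\theta\mathrm{KL}(p_{\theta^*}\|p_\theta)<\infty$ and $\overline D>D_{\mathrm{crit}}$, then $f_i^{(t)}(\theta^*)\to1$ almost surely.*
2. *For every $x\in(0,D_{\mathrm{crit}})$, there is a separated signal structure with uniformly bounded likelihood ratios and $\overline D=x$ under which $f_i^{(t)}(\theta^*)\to0$ almost surely.*

*Proof.* We will use two facts. By the definition of $U_t$, every function $\phi$ satisfies $\sum_ju_j\phi(u_j)=n\,\mathbb E\phi(U_t)$. By Lemma 3.4 and $M=5^t$,
$$nD_{\mathrm{crit}}\sim\frac{\log M}\beta.\tag{9}$$

*Part 1.* Let $B$ bound the Kullback–Leibler divergences. By Jensen's inequality, each function
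$$\phi_\theta(u)=\psi_\theta(u)/u=-\log\big(\mathbb ER_\theta^u\big)^{1/u}$$
is nonincreasing on $(0,1]$ with values in $[0,B]$. Integrating over its level sets gives
$$\Big|\mathbb E\phi_\theta(U_t)-\int_0^1\phi_\theta(u)\,du\Big|\le B\sup_{0\le y\le1}\big|\mathbb P(U_t\le y)-y\big|.$$
The right side does not depend on $\theta$. It tends to zero because the limit law in Lemma 3.4 is continuous. Hence
$$\inf_{\theta\ne\theta^*}\sum_j\psi_\theta(u_j)=n(\overline D+o(1)).$$
Lemma 3.2 and (9) give $\log Z(1/m)\le n(D_{\mathrm{crit}}+o(1))$. So the bound (4) with $a=1$ decays exponentially in $t$ and is summable.

*Part 2.* We modify binary reviews so that the designated state $\theta^*$ means that no product is good. Formally, with respect to $Q_0^{\otimes\Theta}$, let $p_{\theta^*}\equiv1$, and keep the densities of the other states. This structure is separated and has uniformly bounded likelihood ratios. We have $Y_{\theta^*}=0$, the other scores are i.i.d., and (6) still holds.

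For every false state, $\psi_\theta=-\Lambda$ on $(0,1]$, where
$$\Lambda(u)=\log\int\ell^u\,dQ_0=\log\big(q^{1-u}(1-q)^u+(1-q)^{1-u}q^u\big).$$
The resulting $\overline D$ is continuous in $q$. Since $\phi_\theta$ is nonincreasing with values in $[0,D]$, we have $-\Lambda(1/2)\le\overline D\le D$. So $\overline D$ tends to $0$ as $q\to1/2$ and to $\infty$ as $q\to1$. Choose $q$ with $\overline D=x$.

The function $\Lambda$ is strictly convex and vanishes at $0$ and $1$. Hence $\Lambda(a)>0$ for $a>1$. Define
$$I(a)=2\Lambda(a)-\int_0^a\frac{\Lambda(u)}u\,du.$$
This function is continuous and $I(1)=x$. Fix $a>1$ and $\varepsilon\in(0,1/2)$ with $I(a)<(1-2\varepsilon)D_{\mathrm{crit}}$.

Take a false state $\theta$ and let $T=Y_\theta/m$. Tilt the law of its reviews by the density $\exp\big(aT-\sum_j\Lambda(au_j)\big)$. The reviews remain independent. Under the tilted law, $T$ has variance at most $\lambda^2\sum_ju_j^2\le\lambda^2n$, and by Lemma 3.4 its mean is
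$$\sum_ju_j\Lambda'(au_j)=n\,\mathbb E\Lambda'(aU_t)=n\Big(\frac{\Lambda(a)}a+o(1)\Big).$$

Call $\theta$ an impostor if $\frac12n\Lambda(a)\le aT\le2n\Lambda(a)$. By Chebyshev's inequality, this event has tilted probability at least $1/2$ for large $t$. Its original probability is therefore at least
$$\frac12\exp\Big(\sum_j\Lambda(au_j)-2n\Lambda(a)\Big)=e^{-n(I(a)+o(1))}\ge M^{-(1-2\varepsilon)/\beta}.$$
The equality applies Lemma 3.4 to $\Lambda(au)/u$, which extends continuously to $[0,1]$. The inequality uses (9).

So there is an impostor $\theta\le M^{(1-\varepsilon)/\beta}$, except with probability at most $\exp(-M^{\varepsilon/\beta}/2)$. These probabilities are summable in $t$. When such an impostor exists, (6) and Lemma 3.2 give
$$f_i^{(t)}(\theta^*)\le\exp\Big(M^{1-\varepsilon/2}-\frac{\Lambda(a)}{2a}M\Big).$$
The Borel–Cantelli lemma completes the proof. ∎

We do not settle the boundary case $\overline D=D_{\mathrm{crit}}$.

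### 6.3 Finite Case

We return to finite networks, the setting of [2]. Example 4.2 shows that the limit belief is usually wrong under binary reviews. The next theorem bounds the time at which it becomes wrong. The networks may be directed and irregular, and their degrees may grow with their size.

**Theorem 6.3.** *Fix a prior with tail exponent $\beta$, binary reviews of accuracy $q$, a true state $\theta^*$ and $\varepsilon\in(0,1)$. Consider any sequence of networks with $N\to\infty$ agents, and choose an agent $i$ and a round $t$ in each.*

1. *If $\log M_t\ge(1+\varepsilon)\beta DN$, then $f_i^{(t)}(\theta^*)\to0$ in probability.*
2. *If $n_t\to\infty$ and $\log M_t\le(1-\varepsilon)\beta Dn_t$, then $f_i^{(t)}(\theta^*)\to1$ in probability.*

In part 1 the weights may be very unequal, so the score of the truth need not concentrate. We instead find a false state that matches the realized score of the truth outside a small set of heavy agents, and beats it inside that set.

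*Proof. Part 1.* Here sums range over all $N$ agents, including those of weight zero.

We first find the heavy agents. Let $k=\lfloor\sqrt N\rfloor$. Since $M_t\le N^t$, we have $t\ge k$ for large $N$. By Lemma 3.1 with $\Delta\le N$, some agent $j_0$ satisfies
$$P_{j_0i}^{(t-k)}\ge M_{t-k}/N\ge M_t/N^{k+1}.$$
By strong connectivity and the self-loops, there is a set $J$ of $k$ agents, each with a path of length exactly $k$ to $j_0$. Since $(k+1)\log N=o(\log M)$, we obtain
$$\min_{j\in J}w_j\ge M/N^{k+1}=M^{1-o(1)}.\tag{10}$$

Let $T_\theta=\sum_{j\notin J}w_jX_j(\theta)$ and $F(y)=\mathbb P(T_{\theta^*}\ge y)$. Then $\mathbb P(F(T_{\theta^*})<1/N)\le1/N$. So with probability at least $1-1/N-q^k$, both of the following hold: $F(T_{\theta^*})\ge1/N$, and some agent in $J$ has a negative review of $\theta^*$. Condition on any such reviews of $\theta^*$, and let $y$ be the value of $T_{\theta^*}$.

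Call $\theta\ne\theta^*$ an impostor if $T_\theta\ge y$ and $X_j(\theta)=1$ for all $j\in J$. By (10), an impostor satisfies
$$Y_\theta-Y_{\theta^*}\ge2\lambda M^{1-o(1)}.$$

We estimate the probability of being an impostor by a change of measure. For the reviews $(x_j)_{j\notin J}$ of one state, the density of $Q_1^{\otimes(N-k)}$ with respect to $Q_0^{\otimes(N-k)}$ is $\exp(\lambda\sum_{j\notin J}x_j)$. By Hoeffding's inequality, this density exceeds $\exp(DN+\lambda N^{2/3})$ with $Q_1^{\otimes(N-k)}$-probability at most $e^{-N^{1/3}/2}$, which is below $1/(2N)$ for large $N$. Under the same law, the event $\sum_{j\notin J}w_jx_j\ge y$ has probability $F(y)\ge1/N$. Each false state is therefore an impostor with probability at least
$$(1-q)^k\cdot\frac1{2N}\exp\big(-DN-\lambda N^{2/3}\big)=e^{-DN-o(N)},$$
and these events are independent.

Choose $\delta\in(0,1)$ with $(1-\delta)(1+\varepsilon)>1$. Since $M^{(1-\delta)/\beta}\ge e^{(1-\delta)(1+\varepsilon)DN}$, there is an impostor $\theta\le M^{(1-\delta)/\beta}$ with probability $1-o(1)$. Lemma 3.2 and (6) then give
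$$f_i^{(t)}(\theta^*)\le\exp\big(M^{1-\delta/2}-2\lambda M^{1-o(1)}\big)\to0.$$

*Part 2.* Let $S=\sum_{\theta\ne\theta^*}f_*(\theta)e^{Y_\theta}$. We have $\int\ell^u\,dQ_0\le1$ for $0\le u\le1$. Subadditivity and Lemma 3.2 therefore give
$$\mathbb ES^{1/m}\le Z(1/m)\le\exp\big((1-\varepsilon^2)Dn+C\big).$$
By Markov's inequality, $\log S\le(1-\varepsilon^2/2)DM$ with probability $1-o(1)$. The score of the truth has mean $DM$, so (2) gives $Y_{\theta^*}\ge(1-\varepsilon^2/4)DM$ with probability $1-o(1)$. On these events, the odds against the truth are at most $e^{-\varepsilon^2DM/4}/f_*(\theta^*)$, which tends to zero. ∎

The two parts meet on networks that spread signals quickly.

**Corollary 6.4 (Cutoff).** *In the setting of Theorem 6.3, let the networks be $r$-regular for a fixed $r$, and put*
$$t_*=\frac{\beta DN}{\log r}.$$
*Suppose that there is a constant $C$ such that, for all $N$, $i$, $j$ and $t\ge1$,*
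$$\kappa_t(i,j)\le\frac1N+Ct^{-3/2}.\tag{11}$$
*Then, in probability,*
$$f_i^{(t)}(\theta^*)\to\begin{cases}1&\text{if }t\to\infty\text{ and }t\le(1-\varepsilon)t_*,\\0&\text{if }t\ge(1+\varepsilon)t_*.\end{cases}$$
*Condition (11) holds for expander families and for the tori $(\mathbb Z/L\mathbb Z)^d$ with fixed $d\ge3$.*

*Proof.* The second case is part 1 of Theorem 6.3. In the first case, (11) gives $n_t\to\infty$ and
$$\frac{\log M_t}{n_t}\le\Big(\frac tN+Ct^{-1/2}\Big)\log r\le(1-\varepsilon)\beta D+o(1).$$
So part 2 applies with $\varepsilon/2$ in place of $\varepsilon$.

For expanders, the nontrivial eigenvalues of the walk are bounded away from $1$ by definition, and away from $-1$ because of the self-loops. Hence $\kappa_t(i,j)\le1/N+e^{-ct}$.

For tori, the eigenvalue at the integer frequency $\xi\in(-L/2,L/2]^d$ is
$$\frac{1+2\sum_{l=1}^d\cos(2\pi\xi_l/L)}{2d+1}.$$
Its absolute value is at most $e^{-c|\xi|^2/L^2}$, where $c>0$ depends only on $d$. Fourier expansion gives
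$$\kappa_t(i,j)\le\frac1N+L^{-d}\sum_{\xi\in\mathbb Z^d\setminus\{0\}}e^{-ct|\xi|^2/L^2}\le\frac1N+Ct^{-d/2}.\qquad∎$$

## 7 Applications

Suppose that a planner wants agents to identify the one good product from binary reviews, under a prior with tail exponent $\beta$. We consider two interventions.

### 7.1 Ending the Conversation

On an expander or a three-dimensional torus, Corollary 6.4 gives the planner a long window in which to stop communication. For example, take a geometric prior and reviews that are correct 60% of the time. On the three-dimensional torus, the window closes at $t_*\approx0.042N$.

On the cycle, which [2] uses to illustrate the value of communicating confidence, there is no such window, however accurate the reviews are.

**Proposition 7.1.** *Let the prior have a tail exponent, and fix binary reviews of any accuracy $q\in(1/2,1)$. On the undirected cycle of $N$ agents, $f_i^{(t)}(\theta^*)\to0$ in probability whenever $N\to\infty$ and $t\to\infty$, at any relative speeds.*

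*Proof.* The quantity $n_t$ is nondecreasing in $t$, and it agrees with its value on $\mathbb Z$ while $t<N/2$. Hence $n_t\to\infty$. Let $J$ be the set of agents within distance $t^{2/3}$ of $i$. Then $|J|=o(t)=o(\log M_t)$. By Chebyshev's inequality, $J$ carries a fraction at least $1-t^{-1/3}$ of the weight. Apply Lemma 4.3 with any $\alpha$ strictly between $(2q-1)/q$ and $1$. ∎

### 7.2 Deflating Confidence

An agent who rejects the truth on a recurrent transitive network still holds the information needed to find it. If she is told the single number $m_t$, she can compute from her own belief the distribution
$$\widetilde f(\theta)\propto f_*(\theta)\Big(\frac{f_i^{(t)}(\theta)}{f_*(\theta)}\Big)^{1/(2m_t)}.$$
This replaces the exponents $w_j$ in (1) by $u_j/2$. The inequality $\mathbb ER_\theta^{u/2}\le e^{-hu}$ from Proposition 4.1 bounds the expected odds against the truth, and gives
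$$\mathbb E\big[1-\widetilde f(\theta^*)\big]\le\frac{e^{-hn_t}}{f_*(\theta^*)}.$$
The right side tends to zero on every infinite transitive network. The failure in Theorem 6.1 is therefore caused by the overall level of confidence, since the relative weights on the signals are good enough for learning. A planner who encourages agents to share their confidence, as recommended in [2], should also help them discount it.

## References

[1] G. Amir, I. Arieli, G. Ashkenazi-Golan and R. Peretz. Robust naive learning in social networks. arXiv:2102.11768, version of February 2021.

[2] J. Anunrojwong and N. Sothanaphan. Naive Bayesian learning in social networks. *Proceedings of the 19th ACM Conference on Economics and Computation*, 2018. Full version: arXiv:1805.05878.

[3] R. R. Bahadur. Examples of inconsistency of maximum likelihood estimates. *Sankhyā* 20, 1958.

[4] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37, 1991.

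[5] K. Dasaratha and K. He. Network structure and naive sequential learning. *Theoretical Economics* 15, 2020.

[6] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B* 24, 1981.

[7] E. Eyster and M. Rabin. Naïve herding in rich-information settings. *American Economic Journal: Microeconomics* 2(4), 2010.

[8] R. G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory* 11, 1965.

[9] B. Golub and M. O. Jackson. Naïve learning in social networks and the wisdom of crowds. *American Economic Journal: Microeconomics* 2(1), 2010.

[10] H. Kesten. Symmetric random walks on groups. *Transactions of the American Mathematical Society* 92, 1959.

[11] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[12] M. A. Rahimian and A. Jadbabaie. Bayesian heuristics for group decisions. arXiv:1611.01006, 2016.

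[13] W. Woess. *Random Walks on Infinite Graphs and Groups*. Cambridge University Press, 2000.

[14] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics* 34, 2006.
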